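\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\supp}{supp}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\hb}{\widehat{\bm{\beta}}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\lc}{\underline{c}}
\newcommand{\uc}{\bar{c}}
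\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^{\intercal}}

\title{\bf A short proof of the convergence rate of CoMMiT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CoMMiT estimates the effects of microbes on a target metabolite by combining
Lasso fits for auxiliary metabolites with a sparse correction. We give a short,
self-contained proof of its convergence rate. Once the fitted combination
weights are held fixed, the second stage is an ordinary Lasso for a sparse
vector. One deterministic lemma therefore covers both stages, and the weights
never have to be analyzed. The lemma is proved by capping the size of the
support and showing that the cap is not reached. Read literally, the original
theorem is false: its design condition has too low an order, and its noise
condition is too weak. We demonstrate both points by examples. After correcting
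them, we obtain the full rate in a slightly sharper, finite-sample form.
\end{abstract}

\section{Introduction}\label{sec:intro}

Studies that pair microbiome and metabolome measurements record many microbes
and metabolites on few subjects. To learn which microbes affect one target
metabolite, \citet{commit} proposed CoMMiT, which borrows information from $J$
auxiliary metabolites measured on the same subjects. The method fits a Lasso to
each auxiliary metabolite. It then estimates the target coefficient $\be^{(0)}$
by a linear combination of these fits plus an $\ell_1$-penalized correction.
Their main theorem (Theorem 3.1) gives the rate
\begin{equation}\label{rate}
\big\|\hb^{(0)}-\be^{(0)}\big\|_2^2
=O_p\left(Js^*\frac{\log p}{n}
+\Big(h\sqrt{\frac{\log p}{n}}\Big)\wedge h^2\right)
\end{equation}
for $n$ subjects and $p$ microbes. Here $s^*$ bounds the sparsity of each
auxiliary coefficient vector, and $h$ bounds the $\ell_1$ distance from
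$\be^{(0)}$ to their span.

A proof of \eqref{rate} faces two obstacles. First, the regressors of the
second stage are estimated from the same sample, may be collinear or zero, and
carry unpenalized weights. Second, the design is assumed to be well conditioned
only on sparse vectors, and the estimation error is not known in advance to be
sparse. We remove each obstacle with one observation.

\subsection{Related Work}

Rates of the type \eqref{rate} appear in the analysis of Trans-Lasso by
\citet{translasso}. The method closest to CoMMiT is the profiled transfer
learning of \citet{lin}, which uses the same decomposition of the target but
has separate source samples. Their theory accounts for the errors of the source
fits, the weights and the correction. It assumes bounded weights, a
well-conditioned matrix of source coefficients, and a correction orthogonal to
the sources in the covariance inner product. \citet{commit} defer their own
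proof to a supplement that was not available to us, so we cannot compare with
it line by line.

That the Lasso is sparse and accurate under the sparse Riesz condition is due
to \citet{zhanghuang}, who follow the Lasso path. Another route confines the
error to a cone, passes from sparse vectors to the cone by a block
decomposition, and then counts the selected variables
\citep{bickel,belloni}; see \citet{foucart} for a version based on the null
space property. Our Lemma~\ref{lem} is a result of this known kind, and its
counting step is the one used in those papers. Error bounds of the form
$\sum_l\lambda^2\wedge\theta_l^2$ go back to \citet{donoho} and \citet{candes};
see \citet{tongzhang} for related Lasso bounds. Certifying a global minimum by
an inactive size cap is a familiar idea in active-set methods and low-rank
optimization \citep{burer}, and \citet{ryzhang} studies the
sparsity-restricted Lasso as an estimator. We use the cap only as a device of
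proof.

\subsection{Contributions}

Our contribution is the proof, which has two ingredients.
\begin{enumerate}
\item \emph{Hold the fitted weights fixed.} Whatever their values, they affect
only the coordinates in the true or fitted auxiliary supports. The second stage
is thus an ordinary Lasso for a vector that differs from the true correction in
$O(Js^*)$ coordinates. Each such coordinate costs $O(\log p/n)$, however large
the difference is.
\item \emph{Cap the support.} If the Lasso objective is minimized over sparse
vectors only, the design condition applies directly. It shows that the cap is
not reached, so the capped minimizer is a Lasso solution.
\end{enumerate}
The argument needs no error bound for the weights or the auxiliary fits, and no
cone, block decomposition or solution path. Its deterministic part uses only
convexity, the first-order optimality conditions and the Cauchy--Schwarz
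inequality.

We prove the whole of \eqref{rate}, with $J$, $s^*$ and $h$ allowed to vary
with $n$ and with no condition on the weights. We do not prove it under the
hypotheses exactly as printed, because it is false under them.
Section~\ref{sec:method} makes two corrections, to the order of the design
condition and to the noise condition, and Section~\ref{sec:examples} shows that
neither can be omitted. As usual for the Lasso, we take the unspecified tuning
constants to be sufficiently large, and asymptotic statements refer to
$n,p\to\infty$.

\subsection{Notation}

Vectors and matrices are set in bold. We write $\supp(\bv)=\{l:v_l\ne0\}$,
$\|\bv\|_0=|\supp(\bv)|$ and $a\wedge b=\min(a,b)$. For an index set $A$, the
vector $\bv_A$ keeps the entries of $\bv$ in $A$, and $\X_A$ keeps the columns
of $\X$ in $A$. The $l$-th standard basis vector is $\mathbf e_l$.

\section{Method}\label{sec:method}

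\subsection{The CoMMiT model}

We recall the setting of \citet{commit}. The data are $n$ independent copies of
$(\x,y^{(0)},\dots,y^{(J)})$, where $\x\in\mathbb R^p$ and
$y^{(j)}=\x\tp\be^{(j)}+\varepsilon^{(j)}$. Given $\x$, the error
$\varepsilon^{(j)}$ has mean zero and variance $\sigma_j^2$. Errors of
different metabolites may be dependent. In matrix form,
\[
\y^{(j)}=\X\be^{(j)}+\eps^{(j)},\qquad j=0,1,\dots,J.
\]
The target, $j=0$, is linked to the $J\ge1$ auxiliary metabolites by
\begin{equation}\label{decomp}
\be^{(0)}=\sum_{j=1}^J\alpha_j\be^{(j)}+\bw,\qquad \|\bw\|_1\le h,
\end{equation}
with arbitrary real weights $\alpha_j$.

\subsection{The CoMMiT Estimation}

Let $\lambda_j=c_j\sqrt{\log p/n}$ with constants $c_j>0$, for $j=0,\dots,J$;
our $\lambda_0$ is called $\lambda_w$ in the original paper. Any minimizer may
be chosen in the steps below.
\begin{enumerate}
\item For $j=1,\dots,J$, let $\hb^{(j)}$ minimize
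$(2n)^{-1}\|\y^{(j)}-\X\bb\|_2^2+\lambda_j\|\bb\|_1$ over $\bb\in\mathbb R^p$.
\item Let $(\widehat\ba,\widehat\bw)$ minimize
\[
\frac1{2n}\Big\|\y^{(0)}-\sum_{j=1}^Ja_j\X\hb^{(j)}-\X\bb\Big\|_2^2
+\lambda_0\|\bb\|_1
\quad\text{over }(\mathbf a,\bb)\in\mathbb R^J\times\mathbb R^p.
\]
\item Set $\hb^{(0)}=\sum_{j=1}^J\widehat\alpha_j\hb^{(j)}+\widehat\bw$.
\end{enumerate}
We use the following assumptions, in which $m$ and $s^*$ are positive integers.
\begin{description}
\item[A] (Sparsity) $\|\bw\|_0\le s_w$, and $\|\be^{(j)}\|_0\le s^*$ for
$j=1,\dots,J$.
\item[B($m$)] (Sparse Riesz condition of order $m$) For constants
$0<\lc\le\uc$,
\[
\lc\|\bv\|_2\le n^{-1/2}\|\X\bv\|_2\le\uc\|\bv\|_2
\quad\text{for all }\bv\in\mathbb R^p\text{ with }\|\bv\|_0\le m.
\]
\end{description}
Throughout, we put
\[
K=1+18\,\uc^2/\lc^2,\qquad C=\max\{9/(2\lc^4),\ 2\uc^2/\lc^2\}.
\]

\begin{remark}
The original theorem assumes A and B($\max\{s^*,s_w\}$). We need
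$m>K(KJs^*+s_w)$, which for fixed $J$ is a constant multiple of that order.
Since $s_w$ is only an upper bound and does not enter \eqref{rate}, this
correction amounts to saying how large $s_w$ must be taken in the original
assumptions. For Gaussian rows whose covariance has eigenvalues bounded away
from zero and infinity, B($m$) holds with high probability for $m$ up to a
small multiple of $n/\log p$ \citep[Proposition 2]{zhanghuang}.
\end{remark}

Our main statement is deterministic.

\begin{theorem}\label{thm}
Assume \eqref{decomp}, A, and B($m$) with $m>K(KJs^*+s_w)$. If
\begin{equation}\label{score}
\|\X\tp\eps^{(j)}\|_\infty\le n\lambda_j/2\qquad\text{for }j=0,\dots,J,
\end{equation}
then
\begin{equation}\label{bound}
\big\|\hb^{(0)}-\be^{(0)}\big\|_2^2
\le C\Big\{KJs^*\lambda_0^2+\sum_{l=1}^p\lambda_0^2\wedge w_l^2\Big\}
\le C\big\{KJs^*\lambda_0^2+(\lambda_0h)\wedge h^2\big\}.
\end{equation}
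When $J\ge p$, condition \eqref{score} is needed only for $j=0$.
\end{theorem}

Randomness enters only through \eqref{score}, the usual requirement that the
penalty dominate the noise. Either of the following conditions secures it. The
second keeps the two-moment error model of the original paper.
\begin{description}
\item[N1] (Sub-Gaussian errors) For a constant $\nu$ and all $j=0,\dots,J$, we
have $c_j\ge5\uc\nu$ and
$\E[\exp(t\varepsilon^{(j)})\mid\x]\le\exp(\nu^2t^2/2)$ for all real $t$.
\item[N2] (Bounded covariates) For a constant $M$, we have
$\E\|\x\|_\infty^2\le M^2$ and $c_j\ge10M\sigma_j$ for all $j=0,\dots,J$; also
$J=o(\log p)$.
\end{description}

\begin{corollary}[Theorem 3.1 of \citealp{commit}, corrected]\label{cor}
Assume \eqref{decomp}, A, and one of N1 and N2. Suppose that B($m$) holds with
probability tending to one for some $m>K(KJs^*+s_w)$. Then \eqref{bound} holds
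with probability tending to one. In particular \eqref{rate} holds, with a
constant depending only on $\lc$, $\uc$ and $c_0$.
\end{corollary}

\begin{remark}
The first bound in \eqref{bound} is sharper than \eqref{rate}. Its sum is at
most $s_w\lambda_0^2$, so the squared error is $O_p\{(Js^*+s_w)\log p/n\}$
however large $h$ is.
\end{remark}

\section{Counterexamples}\label{sec:examples}

This section justifies the two corrections and is not used in the proofs. In
each example $p=\lfloor n^{2/5}\rfloor$, $\bw=\mathbf0$, $s_w=1$ and $h=1/n$,
while $J$ and $s^*$ are fixed and the tuning constants are arbitrary. Thus
\eqref{rate} would give a squared error of $O_p(\log n/n)$. The errors are
independent of $\x$, and are standard normal unless stated otherwise. With
$\bm\Sigma=\E\,\x\x\tp$, each design satisfies
\[
\E\|\X\tp\X/n-\bm\Sigma\|_F^2\le\E\|\x\|_2^4/n=O(p^2/n)\to0.
\]
Bounds on $\bv\tp\bm\Sigma\bv$ for $m$-sparse $\bv$ therefore give B($m$) with
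probability tending to one.

\begin{example}[The order must grow like $Js^*$]
Let $J\ge2$, and let $\be^{(1)},\dots,\be^{(J)}$ be indicator vectors of
disjoint sets of size $s^*$. Let $\bu$ be their sum, and take
$\x\sim N(\mathbf0,\mathbf I-\bu\bu\tp/(Js^*))$. If $\|\bv\|_0\le Js^*/2$, the
Cauchy--Schwarz inequality gives
$\|\bv\|_2^2/2\le\bv\tp\bm\Sigma\bv\le\|\bv\|_2^2$. So
B($\lfloor Js^*/2\rfloor$) holds with $\lc=1/2$ and $\uc=2$, and it implies the
original design condition. But $\X\bu=\mathbf0$. The targets
$\be^{(0)}=\mathbf0$ and $\be^{(0)}=\bu$ both satisfy \eqref{decomp} and
produce the same data, so no estimator is consistent for both.

For $J=2$ and $s^*=1$, the original condition can even hold surely, with
$\lc=\uc=1$. Take $\be^{(j)}=\mathbf e_j$, independent random signs
$x_2,\dots,x_p$, and $x_1=-x_2$.
\end{example}

\begin{example}[The order must depend on $\lc$ and $\uc$]
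Fix any $m$. Let $x_2,\dots,x_p$ be independent standard normal, and let
$x_1=(x_2+\dots+x_{m+1})/(2m)$. The matrix $\bm\Sigma$ consists of a fixed block
and an identity block, and its kernel is spanned by a vector with $m+1$ nonzero
entries. So B($m$) holds with constants depending only on $m$. Take $J=s^*=1$
and $\be^{(0)}=\be^{(1)}=\mathbf e_1$. For any $\bb$, adding $b_1/(2m)$ to each
of $b_2,\dots,b_{m+1}$ and setting $b_1$ to zero preserves $\X\bb$ and lowers
$\|\bb\|_1$ by at least $|b_1|/2$. Hence $\widehat\beta^{(1)}_1=\widehat w_1=0$,
and $\|\hb^{(0)}-\be^{(0)}\|_2\ge1$. This is the standard failure of the null
space property.
\end{example}

\begin{example}[Finite variance alone is not enough]
Take $J=s^*=1$ and $\be^{(0)}=\be^{(1)}=\mathbf e_1$. Let $\x$ be uniform on
$\{\sqrt p\,\mathbf e_1,\dots,\sqrt p\,\mathbf e_p\}$. Then
$\bm\Sigma=\mathbf I$, so B($m$) holds for all $m$ with $\lc=1/2$ and $\uc=2$.
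Let $\varepsilon^{(0)}$ be symmetric with
$\mathbb P(|\varepsilon^{(0)}|>t)=t^{-3}$ for $t\ge1$; its variance is $3$.

With probability at least $1/2$, the largest $|\varepsilon_i^{(0)}|$ exceeds
$n^{1/3}$. For at least one of its two equally likely signs, the other errors
in the same entry of $\X\tp\eps^{(0)}$ do not reduce its magnitude. Thus
$\|\X\tp\eps^{(0)}/n\|_\infty\ge\sqrt p\,n^{-2/3}\sim n^{-7/15}$ with
probability at least $1/4$. Optimality of $\widehat\bw$ gives
$\|\X\tp(\y^{(0)}-\X\hb^{(0)})/n\|_\infty\le\lambda_0$, and so
\[
4\|\hb^{(0)}-\be^{(0)}\|_2
\ge\|\X\tp\X(\hb^{(0)}-\be^{(0)})/n\|_\infty
\ge\|\X\tp\eps^{(0)}/n\|_\infty-\lambda_0.
\]
With probability at least $1/4-o(1)$, the squared error is therefore at least a
constant times $n^{-14/15}$, contrary to \eqref{rate}.
\end{example}

\section{Discussions}

The proof uses only two facts about CoMMiT: the auxiliary fits are sparse, and
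$\widehat\bw$ is optimal given $\widehat\ba$. Theorem~\ref{thm} therefore holds
for every data-dependent choice of weights. This includes weights fitted
beforehand by least squares, as in \citet{lin}. It also includes
$\widehat\ba=\mathbf0$, which gives the Lasso on the target alone. Thus
\eqref{rate} does not by itself show a gain from transfer, and the gains
reported by \citet{commit} call for a finer analysis.

We have not optimized $K$ or $C$, and N1 and N2 are only sufficient conditions
for \eqref{score}. We do not treat the de-biased estimator of Theorem 3.2 in
\citet{commit}.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\subsection*{S1\quad A lemma on the Lasso}

\begin{lemma}\label{lem}
Let $\lambda>0$ and $\y=\X\bth+\eps$, where $\|\bth\|_0\le s$ and
$\|\X\tp\eps\|_\infty\le n\lambda/2$. Assume B($m$) with $m>Ks$. Then every
minimizer $\widehat\bth$ of
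$F(\bb)=(2n)^{-1}\|\y-\X\bb\|_2^2+\lambda\|\bb\|_1$ satisfies
\[
|\supp(\bth)\cup\supp(\widehat\bth)|\le Ks
\qquad\text{and}\qquad
\|\widehat\bth-\bth\|_2^2\le C\sum_{l=1}^p\lambda^2\wedge\theta_l^2.
\]
\end{lemma}

\begin{proof}
Let $\bb$ minimize $F$ subject to the cap $|U|\le m$, where
$U=\supp(\bth)\cup\supp(\bb)$. It exists because $F$ is continuous and coercive
and the feasible set is closed and contains $\bth$. Put
\[
\bd=\bb-\bth,\qquad \bg=\X\tp\X\bd/n,\qquad Q=\bg\tp\bd=\|\X\bd\|_2^2/n.
\]
By B($m$), the operator norm of $\X_A$ is at most $\uc\sqrt n$ when $|A|\le m$.
Since $\bd$ is supported in $U$, we have
\begin{equation}\label{src}
\lc^2\|\bd\|_2^2\le Q
\qquad\text{and}\qquad
\|\bg_A\|_2^2\le\uc^2Q\quad\text{whenever }|A|\le m.
\end{equation}
If $\bb$ minimizes $F$ along coordinate $l$, then
$g_l=(\X\tp\eps/n)_l-\lambda z_l$ for a subgradient $z_l$ of $|\cdot|$ at
$b_l$. As $|z_l|\le1$ and $z_lb_l=|b_l|$, this gives
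\begin{equation}\label{kkt}
|g_l|\le3\lambda/2\qquad\text{and}\qquad g_lb_l\le-\lambda|b_l|/2.
\end{equation}
In particular \eqref{kkt} holds for $l\in U$, because changing such a
coordinate respects the cap.

\emph{Step 1: $Q$ is small.} For $l\in U$, \eqref{kkt} bounds $g_ld_l$ both by
$3\lambda|d_l|/2$ and by $|\theta_l||g_l|$. With
$t_l=\min\{3\lambda/(2\lc),\ \uc|\theta_l|\}$, it follows that
\[
g_ld_l\le t_l\big(\lc^2d_l^2+g_l^2/\uc^2\big)^{1/2}.
\]
Sum over $l\in U$. The Cauchy--Schwarz inequality and \eqref{src} give
$Q\le\|\bt\|_2\sqrt{2Q}$, so
\begin{equation}\label{Q}
Q\le2\|\bt\|_2^2\le9\lambda^2s/(2\lc^2).
\end{equation}

\emph{Step 2: the cap is not reached.} Let $G=\{l\le p:|g_l|\ge\lambda/2\}$. If
$A\subseteq G$ and $|A|\le m$, then \eqref{src} and \eqref{Q} give
\[
|A|\le4\uc^2Q/\lambda^2\le(K-1)s<m.
\]
So $G$ has no subset of size $m$, and taking $A=G$ yields $|G|\le(K-1)s$. By
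\eqref{kkt}, $\supp(\bb)\subseteq G$, and hence $|U|\le Ks<m$. Changing any one
coordinate of $\bb$ therefore respects the cap. The subgradient equation thus
holds in every coordinate, and $\bb$ is a global minimizer of the convex
function $F$.

\emph{Step 3: all minimizers.} Any minimizer $\widehat\bth$ has
$\X\widehat\bth=\X\bb$, since otherwise strict convexity of the squared norm
would make $F$ smaller at their midpoint. So $\widehat\bth$ has the same $\bg$
and $Q$ as $\bb$, and \eqref{kkt} applied to $\widehat\bth$ gives
$\supp(\widehat\bth)\subseteq G$. This proves the first claim. Now B($m$)
applies to $\widehat\bth-\bth$ and gives
$\lc^2\|\widehat\bth-\bth\|_2^2\le Q\le2\|\bt\|_2^2$, which implies the second.
\end{proof}

\subsection*{S2\quad Proof of Theorem~\ref{thm}}

Let $T$ be the union of the supports of $\be^{(j)}$ and $\hb^{(j)}$ over
$j=1,\dots,J$. Lemma~\ref{lem}, applied to each auxiliary regression, gives
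$|T|\le KJs^*$. When $J\ge p$, this holds trivially, without \eqref{score}.

Put $\bu=\sum_j\widehat\alpha_j\hb^{(j)}$ and $\bth=\be^{(0)}-\bu$. By
\eqref{decomp}, $\theta_l=w_l$ for $l\notin T$, so
$\|\bth\|_0\le KJs^*+s_w$. With $\widehat\ba$ held fixed, $\widehat\bw$ is a
Lasso solution with penalty $\lambda_0$ for the response
\[
\y^{(0)}-\X\bu=\X\bth+\eps^{(0)}.
\]
Lemma~\ref{lem} is deterministic, so it applies even though $\bth$ depends on
the data. Since $\hb^{(0)}-\be^{(0)}=\widehat\bw-\bth$, it gives
\[
\big\|\hb^{(0)}-\be^{(0)}\big\|_2^2
\le C\sum_{l=1}^p\lambda_0^2\wedge\theta_l^2
\le C\Big\{|T|\lambda_0^2+\sum_{l=1}^p\lambda_0^2\wedge w_l^2\Big\}.
\]
The last sum is at most $\lambda_0\|\bw\|_1\le\lambda_0h$ and at most
$\|\bw\|_2^2\le h^2$. \qed

\subsection*{S3\quad Proof of Corollary~\ref{cor}}

It suffices to show that the required cases of \eqref{score} hold with
probability tending to one. Both calculations are standard.

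Under N1, condition on a design satisfying B($m$). Its columns have norm at
most $\uc\sqrt n$. By the Chernoff bound, each entry of $\X\tp\eps^{(j)}$
exceeds $n\lambda_j/2$ in absolute value with probability at most
$2\exp\{-n\lambda_j^2/(8\uc^2\nu^2)\}\le2p^{-3}$. There are $p$ entries, and
Theorem~\ref{thm} needs at most $p$ values of $j$. The total failure
probability is at most $2/p$.

Under N2, we use two inequalities. For independent centered random vectors
$\bv_i\in\mathbb R^p$, let $Z=\|\sum_i\bv_i\|_\infty$ and suppose
$\sum_i\E\|\bv_i\|_\infty^2\le V$. Nemirovski's inequality states that
$\E Z^2\le8V\log(2p)$ \citep{dumbgen}. The Efron--Stein inequality
\citep[Theorem 3.1]{blm} gives $\operatorname{Var}Z\le V$, because deleting
$\bv_i$ changes $Z$ by at most $\|\bv_i\|_\infty$. For $p\ge2$ we thus have
$\E Z\le4\sqrt{V\log p}$, and Chebyshev's inequality gives
$\mathbb P(Z>5\sqrt{V\log p})\le1/\log p$. Take
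$\bv_i=\x_i\varepsilon_i^{(j)}$, where $\x_i$ is the covariate vector of
subject $i$, and $V=nM^2\sigma_j^2$. Then \eqref{score} fails with probability
at most $(J+1)/\log p\to0$. \qed

\begin{thebibliography}{99}

\bibitem[Belloni and Chernozhukov(2013)]{belloni}
Belloni, A. and V. Chernozhukov (2013). Least squares after model selection in
high-dimensional sparse models. \emph{Bernoulli} 19, 521--547.

\bibitem[Bickel et~al.(2009)]{bickel}
Bickel, P.~J., Y. Ritov, and A.~B. Tsybakov (2009). Simultaneous analysis of
Lasso and Dantzig selector. \emph{Annals of Statistics} 37, 1705--1732.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration
Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\bibitem[Burer and Monteiro(2003)]{burer}
Burer, S. and R.~D.~C. Monteiro (2003). A nonlinear programming algorithm for
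solving semidefinite programs via low-rank factorization. \emph{Mathematical
Programming} 95, 329--357.

\bibitem[Cand\`es and Tao(2007)]{candes}
Cand\`es, E. and T. Tao (2007). The Dantzig selector: Statistical estimation
when $p$ is much larger than $n$. \emph{Annals of Statistics} 35, 2313--2351.

\bibitem[Donoho and Johnstone(1994)]{donoho}
Donoho, D.~L. and I.~M. Johnstone (1994). Ideal spatial adaptation by wavelet
shrinkage. \emph{Biometrika} 81, 425--455.

\bibitem[D\"umbgen et~al.(2010)]{dumbgen}
D\"umbgen, L., S.~A. van de Geer, M.~C. Veraar, and J.~A. Wellner (2010).
Nemirovski's inequalities revisited. \emph{American Mathematical Monthly} 117,
138--160.

\bibitem[Foucart et~al.(2020)]{foucart}
Foucart, S., E. Tadmor, and M. Zhong (2020). On the sparsity of LASSO
minimizers in sparse data recovery. arXiv:2004.04348.

\bibitem[Li et~al.(2025)]{commit}
Li, L., C. Ye, T. Randolph, M. Hullar, J. Lampe, M. Neuhouser, D. Raftery, and
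Y. Wang (2025). CoMMiT: Co-informed inference of microbiome-metabolome
interactions via transfer learning. arXiv:2506.24013.

\bibitem[Li, Cai, and Li(2022)]{translasso}
Li, S., T.~T. Cai, and H. Li (2022). Transfer learning for high-dimensional
linear regression: Prediction, estimation and minimax optimality. \emph{Journal
of the Royal Statistical Society, Series B} 84, 149--173.

\bibitem[Lin et~al.(2024)]{lin}
Lin, Z., J. Zhao, F. Wang, and H. Wang (2024). Profiled transfer learning for
high dimensional linear model. arXiv:2406.00701.

\bibitem[Zhang and Huang(2008)]{zhanghuang}
Zhang, C.-H. and J. Huang (2008). The sparsity and bias of the Lasso selection
in high-dimensional linear regression. \emph{Annals of Statistics} 36,
1567--1594.

\bibitem[R.~Y. Zhang(2026)]{ryzhang}
Zhang, R.~Y. (2026). Sharp restricted isometry thresholds for global minima of
rank-restricted matrix LASSO. arXiv:2608.29018.

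\bibitem[T.~Zhang(2009)]{tongzhang}
Zhang, T. (2009). Some sharp performance bounds for least squares regression
with $L_1$ regularization. \emph{Annals of Statistics} 37, 2109--2144.

\end{thebibliography}
\end{document}
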